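# APPROACHABILITY AND ATTRACTORS OF DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated game with vector payoffs, every stationary strategy has a mean differential inclusion. Benaïm, Hofbauer, and Sorin showed that the strategy approaches any target containing the global attractor of this inclusion. We ask which targets can be reached in this way. Call a compact set *uncuttable* if its cohomology is unchanged by intersection with any half-space that the opponent can force. In every dimension, attractors are uncuttable and uncuttable sets are approachable. The second statement extends Blackwell's dual criterion to nonconvex sets. In the plane, a compact target contains the global attractor of some strategy if and only if it contains an uncuttable set. We exhibit a $2\times2$ game with an approachable target that cannot be reached even approximately by an attractor or by a Lipschitz strategy, whatever auxiliary state variables are used.

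**Key words.** approachability, differential inclusions, attractors, stochastic approximation, continuous strategies, Čech cohomology

**AMS subject classifications.** 91A20, 34A60, 37B25, 62L20, 55N05

## 1. Introduction.

**1.1. Presentation.** Benaïm, Hofbauer, and Sorin [3, 4] prove approachability and no-regret theorems by a common scheme. One chooses a state variable and a strategy depending on it, forms the mean differential inclusion, and finds an attractor inside the target. Their limit set theorem then gives almost sure convergence.

For convex targets the scheme recovers Blackwell's theorem [6]. For nonconvex targets it uses a separation hypothesis stronger than Blackwell's, because the mean field has to be convexified wherever the strategy jumps (see [3, Corollary 5.2] and the remark closing section 3.2 of [4]). One might hope to remove the discrepancy by choosing a better strategy, a smaller target, or a richer state variable. This leads to the question studied here: *which targets contain an attractor for some choice of strategy?*

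Approachability itself is characterized by the theorem of Hou [11] and Spinat [21]: a closed set is uniformly approachable exactly when it has a subset satisfying Blackwell's separation condition. As Soulaimani, Quincampoix, and Sorin [1] identified such subsets with the discriminating domains of a differential game. Kalathil, Borkar, and Jain [12] treat nonconvex targets by stochastic approximation under a sufficient separation condition. Blackwell's dual criterion, which asks that the target meet everything the opponent can force, is a theorem about convex sets (see Perchet [18]). For other sets it yields approachability of the convex hull; see Bernstein, Mannor, and Shimkin [5].

We show that the question is governed by a topological form of the dual criterion. This condition is necessary for an attractor and sufficient for approachability. It answers the question for all compact targets in the plane and, applied to smooth domains, for all open targets in any dimension.

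Several ideas come from other subjects. The detection of geometric properties by acyclic sections goes back to Aumann's characterization of convexity [2] (see also [17]) and to Kuiper's tight sets [15]. The incidence argument of section 3.2 is in the spirit of Schapira's topological Radon inversion [20]. It is classical that an attractor of a semiflow inherits the shape of the region it attracts [13]. Topological obstructions to continuous stabilization are known to persist for convexified feedback [8, 19], and continuous feedback is known to be restrictive in differential games [14]. The passage to a minimal target is borrowed from [21].

The rest of this section gives the definitions and the main statements. Section 2 contains examples. Section 3 treats arbitrary dimension, and section 4 treats the plane.

**1.2. The game.** Let $A$ and $B$ be finite sets, and extend $H:A\times B\to\mathbb R^m$ bilinearly to mixed actions in $\Delta(A)\times\Delta(B)$. At stage $n$ a decision maker chooses $a_n\in A$ and nature chooses $b_n\in B$, independently given the past. Nature's choice may depend on all past actions. Put
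$$x_n=\frac1n\sum_{i=1}^nH(a_i,b_i).$$
The decision maker *approaches* a compact set $\Lambda$ if $d(x_n,\Lambda)\to0$ almost surely against every behavior of nature.

The function
$$h(\nu)=\min_{p\in\Delta(A)}\max_{b\in B}\langle\nu,H(p,b)\rangle=\max_{q\in\Delta(B)}\min_{a\in A}\langle\nu,H(a,q)\rangle$$
is continuous and positively homogeneous.

**Definition I.** *A half-space $K=K(\nu,c)=\{x:\langle\nu,x\rangle\ge c\}$, $\nu\neq0$, is* forceable *if $c\le h(\nu)$. Equivalently, there is $q\in\Delta(B)$ with $H(a,q)\in K$ for all $a$.*

Let $\Pi_M(x)$ be the set of points of $M$ nearest to $x$. A nonempty compact set $M$ is a *B-set* if
$$h(x-y)\le\langle x-y,y\rangle\qquad\text{for all }x\notin M,\ y\in\Pi_M(x).\tag{1.1}$$
By Blackwell's theorem [6], a B-set is approachable, with $\mathsf E\,d(x_n,M)=O(n^{-1/2})$ uniformly in nature's behavior.

**1.3. Procedures and their inclusions.** We allow state variables as in [4, section 7.1]. Write $w=(x,z)\in\mathbb R^m\times\mathbb R^k$ and $\pi w=x$.

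**Definition II.** *A* procedure *consists of an integer $k\ge0$, an initial state $w_0$, a map $\psi:\mathbb R^{m+k}\to\Delta(A)$, and a map $V:\mathbb R^{m+k}\times A\times B\to\mathbb R^k$ of at most linear growth. At state $w_n=(x_n,z_n)$ the action $a_{n+1}$ has law $\psi(w_n)$, and*
$$z_{n+1}-z_n=\frac1{n+1}V(w_n,a_{n+1},b_{n+1}).$$
*A* strategy *is a procedure with $k=0$.*

For $q\in\Delta(B)$ set
$$f_q(w)=\sum_{a,b}\psi_a(w)\,q_b\,\bigl(H(a,b)-x,\ V(w,a,b)\bigr).$$
The inclusion of the procedure is
$$\dot w\in F(w)=\bigcap_{\delta>0}\overline{\operatorname{co}}\,\{f_q(w'):\|w'-w\|<\delta,\ q\in\Delta(B)\}.\tag{1.2}$$
The map $F$ satisfies the *standing assumptions* of [3]: closed graph, nonempty compact convex values, and linear growth.

Let $\Phi_t$ be the associated set-valued flow. We use the following terms from [3].

- A set $X$ is *strongly positively invariant* if $\Phi_t(X)\subset X$ for $t\ge0$.
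- A nonempty compact set is *attracting* if the solutions starting in some neighborhood converge to it uniformly.
- An *attractor* is an attracting set that is a union of complete orbits. It is *global* if its basin is the whole space.

Every attracting set contains an attractor, and attractors are strongly positively invariant [3, Propositions 3.10 and 3.11]. A strategy approaches its global attractor [3, Proposition 2.1, Theorem 3.6, and Corollary 3.24].

We shall also prove statements about the random process itself, with no attractor assumed. Call the game *nondegenerate* if $H(p,\Delta(B))$ has nonempty interior for every $p$.

**Definition III.** *A procedure is* regular *if its states remain in a fixed compact set along all plays and one of the following holds:*

(R1) *$\psi$ and $V$ are locally Lipschitz in $w$;*

(R2) *$k=0$, $\psi$ is continuous, and the game is nondegenerate.*

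The boundedness requirement is automatic for strategies.

**1.4. Main results.** We write $\check H^*$ for Čech cohomology with integer coefficients. A compact set is *acyclic* if it has the cohomology of a point. The *sections* of $X\subset\mathbb R^{m+k}$ are the sets $X_K=X\cap\pi^{-1}(K)$, with $K$ forceable.

**Definition IV.** *A nonempty compact set $X\subset\mathbb R^{m+k}$ is* uncuttable *if the restriction $\check H^*(X)\to\check H^*(X_K)$ is an isomorphism for every forceable $K$. Equivalently, $\check H^*(X,X_K)=0$ for every such $K$.*

A compact set is one of its own sections. It is therefore uncuttable as soon as all its sections are acyclic.

**Theorem 1.1** (dual criterion). *If $X$ is uncuttable, then $\pi(X)$ is a B-set. In particular, a compact subset of $\mathbb R^m$ that meets every forceable half-space in an acyclic set is approachable.*

**Theorem 1.2.** (a) *Every attractor of a procedure is uncuttable. The global attractor of a strategy has acyclic sections.*

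(b) *If a regular procedure approaches a compact set $\Lambda$, then $\Lambda\times\mathbb R^k$ contains an uncuttable set.*

In the plane there is a converse, and the condition becomes elementary.

**Theorem 1.3.** *Let $m=2$ and let $\Lambda$ be compact. The following are equivalent:*

(i) *$\Lambda$ contains an attracting set of some strategy;*

(ii) *$\Lambda$ contains the global attractor of some strategy;*

(iii) *$\Lambda$ contains an uncuttable set;*

(iv) *$\Lambda$ contains a compact set with connected complement that meets every forceable half-plane in a nonempty connected set.*

*These conditions imply each of the following. If $\mathbb R^2\setminus\Lambda$ is connected, all seven are equivalent.*

(v) *Every neighborhood of $\Lambda$ contains the global attractor of a $C^\infty$ strategy.*

(vi) *For every neighborhood $U$ of $\Lambda$, some procedure has an attracting set in $U\times\mathbb R^k$.*

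(vii) *Every neighborhood of $\Lambda$ contains a compact set approached by a regular procedure.*

Thus, for planar targets without holes, auxiliary variables give no additional power, and local attraction can always be made global.

## 2. Examples.

**2.1. Convex sets.** A compact convex set is uncuttable exactly when it meets every forceable half-space. In this case Theorem 1.1 is Blackwell's criterion.

For general sets, nonempty connected sections are not enough. Suppose that the decision maker has a single action and that the outcomes span a polygon in the plane. The boundary of the polygon has nonempty connected sections, but it is not approachable.

**2.2. An approachable target far from every attractor.** The decision maker chooses a row of
$$H=\begin{pmatrix}(2,0)&(-1,0)\\(0,-1)&(0,2)\end{pmatrix},$$
and the target is
$$\Lambda=([0,2]\times\{0\})\cup(\{0\}\times[0,2]).$$
Both averages should become nonnegative, and at least one should vanish. Let $U=\{x:d(x,\Lambda)<1/4\}$.

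**Proposition 2.1.** *The set $\Lambda$ is a B-set. However, no procedure has an attracting set in $U\times\mathbb R^k$, and no regular procedure approaches a compact subset of $U$.*

*Proof.* Let $y\in\Pi_\Lambda(x)$ and $\nu=x-y\ne0$. If $y=(s,0)$ with $s>0$, then either $\nu_1=0$, or $s=2$ and $\nu_1>0$. In both cases the first row gives (1.1). The other arm is symmetric. If $y=0$, then $\nu_1,\nu_2\le0$, and the mixed action $p$ proportional to $(|\nu_2|,|\nu_1|)$ gives
$$\langle\nu,H(p,b)\rangle=-\frac{|\nu_1\nu_2|}{|\nu_1|+|\nu_2|}\le0$$
for both columns. Hence $\Lambda$ is a B-set.

By Theorem 1.2, it remains to exclude an uncuttable set $X\subset U\times\mathbb R^k$. Suppose there is one, and let $M\subset U$ be the projection of one of its components. By Lemma 3.1 below, $M$ has nonempty connected sections.

The two columns and their equal mixture force the half-planes
$$\{u:u_1-2u_2\ge2\},\qquad\{u:u_2-2u_1\ge2\},\qquad K=\{u:u_1+u_2\ge1/2\}.$$
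Take $u\in M$ in the first one. Since $u_2>-1/4$, we have $u\in K$ and $u_1>u_2$. Symmetrically, $M\cap K$ has a point on the other side of the diagonal. Being connected, it contains a point $(s,s)$ with $s\ge1/4$. This point is not in $U$. ∎

*Example* 2.2 (continuous strategies). Let nature also choose $e\in\{\pm e_1,\pm e_2\}$, and add $e/8$ to the outcome. The new game is nondegenerate, and $h(\nu)$ increases by $\|\nu\|_\infty/8$. Put $D=\frac18\operatorname{co}\{\pm e_1,\pm e_2\}$.

Suppose $y+u$, with $y\in\Lambda$ and $u\in D$, is a point of $\Lambda+D$ nearest to $y+u+\nu$. Then $y\in\Pi_\Lambda(y+\nu)$ and $\langle\nu,u\rangle=\|\nu\|_\infty/8$. Hence $\Lambda+D$ is a B-set of the new game. The three half-planes above remain forceable, so no continuous strategy approaches a compact subset of the open $1/8$-neighborhood of $\Lambda+D$.

## 3. Uncuttable sets.

**3.1. Topological tools.** Write $H_c^*$ for cohomology with compact supports. We use the following standard facts about locally compact metrizable spaces; see [7].

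(T1) For a compact pair, $\check H^*(X,X_0)=H_c^*(X\setminus X_0)$. Čech cohomology takes inverse limits of compact pairs to direct limits. For $H_c^*$ there are long exact sequences associated with an open subset and its complement, and with two open subsets (Mayer–Vietoris).

(T2) If every fiber of a continuous map $Y\to P$ has $H_c^*=0$, then $H_c^*(Y)=0$. This follows from the Leray spectral sequence with compact supports.

(T3) A continuous surjection of compact spaces with acyclic fibers induces an isomorphism in $\check H^*$ (Vietoris–Begle).

(T4) Let $D$ be the plane or an open half-plane, and let $Z\subset D$ be bounded and relatively closed. Then $H_c^j(Z)=0$ for $j\ge2$, and $H_c^1(Z)=0$ if and only if $D\setminus Z$ is connected (Alexander duality).

**Lemma 3.1.** *Let $X_0\subset X$ be compact and let $X_1$ be a component of $X$. If $\check H^0(X,X_0)=0$, then $X_1\cap X_0\neq\emptyset$. If $\check H^1(X,X_0)=0$, then $X_1\cap X_0$ is connected or empty.*

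*Proof.* In a compact space, a component is the intersection of its clopen neighborhoods. If $X_1$ misses $X_0$, then so does one such neighborhood, and its indicator is a nonzero element of $\check H^0(X,X_0)$.

If $\check H^1(X,X_0)=0$, every locally constant integer function on $X_0$ extends to one on $X$. It is therefore constant on $X_1\cap X_0$. So this set, if nonempty, lies in one component of $X_0$, and that component is contained in $X_1$. ∎

**3.2. The dual criterion.** The idea is to isolate a nearest point by finitely many forceable half-spaces.

*Proof of Theorem* 1.1. Let $M=\pi(X)$, and suppose that (1.1) fails at $x,y$. After translating and rotating the outcomes, we may assume that $y=0$, $x=re_m$ with $r>0$, and $h(e_m)>0$. Write points of $\mathbb R^m$ as $(u,t)\in\mathbb R^{m-1}\times\mathbb R$. Choose $\delta>0$ such that
$$h(-\xi,1)\ge\delta\qquad\text{whenever }\|\xi\|\le\delta.$$

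Let $\ell_1,\dots,\ell_N$ be the linear functions $t$ and $t\pm\delta u_j$, $1\le j<m$. Let $C$ be the cone on which all of them are nonnegative. On $C$ we have $\|u\|^2+t^2\le(1+m/\delta^2)t^2$, which is less than $2rt$ for small $t>0$. The open ball of center $x$ and radius $r$ misses $M$. Hence, for some $\eta\in(0,\delta]$,
$$M\cap C\cap\{t<\eta\}=\{0\}.\tag{3.1}$$
Put $\ell_0=t-\eta$. For every convex combination $\ell_\lambda$ of $\ell_0,\dots,\ell_N$, the half-space $\{\ell_\lambda\ge0\}$ is forceable.

For nonempty $J\subset\{0,\dots,N\}$, define
$$O_J=\{w\in X:\ell_j(\pi w)<0\text{ for all }j\in J\}.$$
We claim that $H_c^*(O_J)=0$. Consider
$$Y=\{(w,\lambda)\in X\times\Delta(J):\ell_\lambda(\pi w)<0\}.$$
The fibers of $Y\to\Delta(J)$ are complements in $X$ of sections. Since $X$ is uncuttable, (T2) gives $H_c^*(Y)=0$.

The set $O_J\times\Delta(J)$ is open in $Y$. Let $Y'$ be its complement. A fiber of $Y'\to X$ is either empty or the complement in $\Delta(J)$ of a nonempty compact convex set. In both cases it has $H_c^*=0$, so $H_c^*(Y')=0$. The exact sequence gives $H_c^*(O_J\times\Delta(J))=0$. Since $\Delta(J)$ is compact and contractible, the claim follows.

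By Mayer–Vietoris and induction, $H_c^*$ also vanishes on
$$O'=\bigcup_{j=1}^NO_{\{j\}}\qquad\text{and}\qquad O=\bigcup_{j=0}^NO_{\{j\}}.$$
It therefore vanishes on $O\setminus O'$. But by (3.1), $O\setminus O'=X\cap\pi^{-1}(0)$. This set is nonempty and compact, so its $H_c^0$ is nonzero, a contradiction. ∎

**3.3. Attractors.** We use Aronszajn's theorem for inclusions (see [9]). Under the standing assumptions, the solutions on $[0,T]$ with a given initial point form a compact acyclic set. By continuity of Čech cohomology, the same holds on $[0,\infty)$ with the topology of locally uniform convergence.

**Lemma 3.2.** *Consider an inclusion satisfying the standing assumptions. Let $X_0\subset X$ be nonempty, compact, and strongly positively invariant. If solutions starting in $X$ converge uniformly to $X_0$, then $\check H^*(X,X_0)=0$.*

*Proof.* Let $\mathcal S$ be the compact space of forward solutions starting in $X$. For $\varepsilon\ge0$, put
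$$\mathcal S_\varepsilon=\{\mathbf w\in\mathcal S:d(\mathbf w(0),X_0)\le\varepsilon\}.$$
Evaluation at time $0$ has acyclic fibers. By (T3) and the five lemma, $\check H^*(X,X_0)\cong\check H^*(\mathcal S,\mathcal S_0)$.

By continuity, each class in the latter group is the restriction of a class in $\check H^*(\mathcal S,\mathcal S_\varepsilon)$ for some $\varepsilon>0$. The shifts $\mathbf w\mapsto\mathbf w(t+\cdot)$, $0\le t\le T$, form a homotopy of maps $(\mathcal S,\mathcal S_0)\to(\mathcal S,\mathcal S_\varepsilon)$ starting at the inclusion. For large $T$, the last map has its whole image in $\mathcal S_\varepsilon$. The restriction is therefore zero. ∎

**Proposition 3.3.** *Every nonempty compact set $X$ that is strongly positively invariant for* (1.2) *is uncuttable.*

*Proof.* Let $K=K(\nu,c)$ be forced by $q$, and define
$$G(w)=\{v\in F(w):\pi w+\pi v\in K\}.$$
This set contains $f_q(w)$, so $G$ satisfies the standing assumptions. Solutions of $G$ starting in $X$ remain in $X$. Along them, $\ell=\langle\nu,\pi w\rangle-c$ satisfies $\dot\ell\ge-\ell$, whence
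$$\ell(t)\ge e^{-t}\ell(0).\tag{3.2}$$
Thus $X_K$ is strongly positively invariant for $G$. By compactness, it is nonempty and attracts $X$ uniformly. Lemma 3.2 applies to $G$. ∎

*Proof of Theorem* 1.2(a). The first assertion follows from Proposition 3.3. For a strategy, let $E=\operatorname{co}H(A\times B)$. Solutions satisfy $d(x(t),E)\le e^{-t}d(x(0),E)$. Hence $E$ is strongly positively invariant and contains the global attractor. The latter attracts $E$ uniformly, by the bound on entry times in [3, Lemma 3.13]. By Lemma 3.2 it is acyclic. Being uncuttable, it has acyclic sections. ∎

**3.4. Regular procedures.** Here we must first produce an invariant set from almost sure convergence.

*Proof of Theorem* 1.2(b). Let $\mathcal V$ be the set of locally Lipschitz vector fields $v$ such that $v(w)\in\{f_q(w):q\in\Delta(B)\}$ for all $w$. These fields have linear growth, so their flows are complete.

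We first show that if $K=K(\nu,c)$ with $c<h(\nu)$, then some $v\in\mathcal V$ satisfies
$$\pi w+\pi v(w)\in K\qquad\text{for all }w.\tag{3.3}$$
Under (R1), take $v=f_q$, where $q$ forces $K$. Under (R2), the polytope $C(x)=H(\psi(x),\Delta(B))$ has nonempty interior and meets the interior of $K$. So $K$ contains an interior point of $C(x)$, and this point belongs to $C(x')$ for all $x'$ near $x$. A partition of unity gives a smooth selection $g(x)\in C(x)\cap K$. Take $v(x)=g(x)-x$.

Let $Z$ be a compact set containing all the states, and put $Y=Z\cap\pi^{-1}(\Lambda)$. By hypothesis, $Y$ is nonempty and $d(w_n,Y)\to0$ almost surely, whatever nature does.

A *program* is a finite list of fields in $\mathcal V$, each to be followed for a prescribed positive time. Let $X$ be the set of points of $Y$ that every program sends into $Y$. Then $X$ is compact and positively invariant under every field in $\mathcal V$.

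Suppose that $X$ is empty. Then each point of $Z$ is sent outside $Y$ by some program. By continuous dependence and compactness, there are $\eta>0$ and finitely many programs such that each point of $Z$ is sent by one of them to distance at least $2\eta$ from $Y$.

Put $\tau_n=\sum_{i\le n}1/i$, and let nature play in blocks. If a block begins at stage $n$, nature selects one of these programs that is suitable for $w_n$. At stage $i+1$ it plays a mixed action $q$ with $f_q(w_i)=v(w_i)$, where $v$ is the field prescribed at time $\tau_i-\tau_n$. The block ends when the program has run out. Then
$$w_{i+1}-w_i=\frac{v(w_i)+\zeta_{i+1}}{i+1},$$
where the $\zeta_i$ are bounded martingale differences. The series $\sum_i\zeta_i/i$ converges almost surely, and only finitely many programs occur. By Gronwall's lemma, the state at the end of every sufficiently late block is within $\eta$ of the endpoint of its program. Hence $d(w_n,Y)\ge\eta$ infinitely often, a contradiction.

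Thus $X$ is nonempty. A field satisfying (3.3) satisfies (3.2), so Lemma 3.2 gives $\check H^*(X,X_K)=0$ when $c<h(\nu)$. The case $c=h(\nu)$ follows by continuity of Čech cohomology. ∎

**3.5. Smooth sets and open targets.** A compact set has *positive reach* if every point sufficiently close to it has a unique nearest point in it. Convex sets and domains with smooth boundary have this property.

**Corollary 3.4.** (a) *For a nonempty compact set $M\subset\mathbb R^m$ of positive reach, the following are equivalent: $M$ is a B-set; $M$ is uncuttable; $M$ is attracting and strongly positively invariant for some strategy.*

(b) *An open set $U\subset\mathbb R^m$ contains an attracting set of some strategy if and only if it contains an uncuttable compact domain with smooth boundary.*

*Proof.* (a) By Theorem 1.1 and Proposition 3.3, it suffices to construct a strategy for a B-set $M$. We follow [3, Corollary 5.1]. Near $M$ the nearest point $y(x)$ depends continuously on $x$. Choose $\psi(x)$ attaining the minimum in $h(x-y(x))$. For $x\notin M$ near $M$, the inequality
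$$\langle x-y(x),v\rangle\le-d(x,M)^2$$
holds for $v=f_q(x)$, and by continuity for all $v\in F(x)$. Hence $d(x(t),M)\le e^{-t}d(x(0),M)$ for solutions starting near $M$.

(b) Sufficiency follows from (a). Conversely, $U$ contains an attractor, which is asymptotically stable [3, Corollary 3.18]. We apply the converse Lyapunov theorem of Teel and Praly [22]. It provides a smooth function $W\ge0$ on the open basin that vanishes exactly on the attractor, has compact sublevel sets, and satisfies $\langle\nabla W(x),v\rangle\le-W(x)$ for $v\in F(x)$. For small $\varepsilon>0$, the set $\{W\le\varepsilon\}$ is a smooth, strongly positively invariant domain in $U$. It is uncuttable by Proposition 3.3. ∎

## 4. The planar theorem.

Throughout this section $m=2$. An uncuttable set may have deep pockets, in which its distance function has critical points. We show that a minimal one has no such pockets. Its distance function can then be smoothed into a potential of the kind used by Hart and Mas-Colell [10] and in [4, section 3.3].

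**4.1. Admissible sets.**

**Definition V.** *A compact set $M\subset\mathbb R^2$ is* admissible *if its complement is connected and its sections are nonempty and connected.*

Write $\widehat M$ for the union of a compact set $M$ with the bounded components of its complement.

**Lemma 4.1.** (a) *If a compact set $M$ has nonempty connected sections, then $\widehat M$ is admissible.*

(b) *Every admissible set is uncuttable and contains a minimal admissible set.*

(c) *Every uncuttable set $X\subset\mathbb R^2$ contains an admissible set.*

*Proof.* (a) Each point of $\widehat M\cap K(\nu,c)$ is joined to $M$, within that section, by a segment in direction $\nu$.

(b) The complement of $M\cap K$ is the union of the intersecting connected sets $\mathbb R^2\setminus M$ and $\mathbb R^2\setminus K$. By (T4), all sections are acyclic, so $M$ is uncuttable.

The intersection of a chain of admissible sets is admissible. Indeed, its sections are nested intersections of continua, and its complement is a nested union of connected sets. Zorn's lemma applies.

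(c) If $\mathbb R^2\setminus X$ is connected, take a component $M$ of $X$. Then $\widehat M\subset X$, and $\widehat M$ is admissible by Lemma 3.1 and (a).

Otherwise, let $G$ be a bounded component of $\mathbb R^2\setminus X$. For forceable $K$ we have $H_c^1(X\setminus K)=0$, so $\mathbb R^2\setminus(X\cup K)$ is connected by (T4). Being unbounded, this set misses $G$. Thus $G\subset K$ for every forceable $K$. Any point of $\partial G\subset X$ is then an admissible singleton. ∎

**4.2. Minimal admissible sets.** For $x\notin M$, write $d(x)=d(x,M)$ and
$$\partial d(x)=\operatorname{co}\left\{\frac{x-y}{d(x)}:y\in\Pi_M(x)\right\}.$$
Blackwell's condition concerns only the extreme points of this set. For a minimal admissible set it extends to all convex combinations.

**Proposition 4.2.** *Let $M$ be a minimal admissible set. For every $x\notin M$ and every $\nu\in\partial d(x)$, one has $\nu\ne0$ and*
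$$h(\nu)\le\langle\nu,x\rangle-d(x)\|\nu\|.\tag{4.1}$$

If $x$ has a unique nearest point, this follows from Theorem 1.1. We therefore fix $x$ with at least two nearest points. After translating and rescaling the outcomes, assume $x=0$ and $d(x)=1$. Let $S^1$ be the unit circle.

An *escape* is a polygonal path from a point of $S^1$ to infinity that never returns to the closed unit disc. Since $\mathbb R^2\setminus M$ is connected, some escape $\gamma_0$ avoids $M$. Let $J$ be the component of $S^1\setminus M$ containing its initial point. This is an open arc with distinct endpoints $y,y'\in M$.

**Lemma 4.3.** (a) *A connected subset of $M$ containing $y$ and $y'$ meets every escape starting in $S^1\setminus J$.*

(b) *If $\|\nu\|=1$ and $-\nu\notin J$, then $h(\nu)\le-1$.*

*Proof.* (a) Suppose that such a set $Z$ misses such an escape $\gamma$. The chord joining the initial points of $\gamma$ and $\gamma_0$ crosses $[y,y']$ transversally at one interior point. Form a loop from this chord, the two escapes, and an arc of a large circle. The loop avoids $Z$ and has no other intersection with $[y,y']$. Its winding numbers around $y$ and $y'$ differ by one, which contradicts the connectedness of $Z$.

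(b) By continuity we may assume $-\nu\notin\overline J$. If $h(\nu)>-1$, then
$$c=\min\{h(\nu),\langle\nu,y\rangle,\langle\nu,y'\rangle\}>-1.$$
The section $M\cap K(\nu,c)$ is connected and contains $y$ and $y'$. It misses the escape $\{-t\nu:t\ge1\}$, contrary to (a). ∎

Minimality is used in the next lemma.

**Lemma 4.4.** *The arc $J$ is longer than a half-circle.*

*Proof.* Suppose not, and rotate so that $J$ lies in the open upper half-plane. We construct an admissible subset of $M$ that omits $y$.

By Lemma 4.3(b), $h(\nu)\le-1$ for unit vectors with $\nu_2\ge0$. Put $R=\max_{u\in M}\|u\|\ge1$, and choose $0<\sigma\le1/(2R)$ such that
$$h(\nu)\le-\tfrac12\qquad\text{if }\|\nu\|=1\text{ and }\nu_2\ge-\sigma.\tag{4.2}$$
Define
$$I=\{\theta\in S^1:\theta_2\le-\sigma\},\qquad\Sigma=\mathbb R_+I,$$
$$O=\{u:\langle\theta,u\rangle<1\text{ for all }\theta\in I\},\qquad N=M\setminus O.$$
The cone $\Sigma$ is closed and convex. The set $O$ is open and convex, and it contains both the open unit disc and $y$. Moreover, $O\cap\Sigma$ lies in the open unit disc. Hence $N$ is compact and
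$$M\cap\Sigma\subset N\subsetneq M.$$

*Step* 1: *choice of a component.* A polygonal path from $0$ to infinity in $\Sigma\setminus M$ would end with an escape that starts in $I$ and avoids $M$. Lemma 4.3(a), applied to $M$, excludes this. So $M\cap\Sigma$ separates $0$ from the outer arc of the sector $\Sigma\cap\{\|u\|\le R+1\}$.

If a closed subset of a closed topological disc separates two points, then one of its components does (see [16, section 57]). The outer arc is connected and misses $M$. Some component of $M\cap\Sigma$ therefore meets every ray of $\Sigma$. Let $M'$ be the component of $N$ containing it. For each $\theta\in I$ there is then a number $\rho(\theta)\in[1,R]$ with
$$\rho(\theta)\theta\in M'.$$

*Step* 2: *the sections of $M'$ are nonempty.* Let $K=K(\nu,c)$ be forceable, with $\|\nu\|=1$.

If $\nu\notin I$, then $c\le-1/2$ by (4.2). One of the endpoints $\theta=(\pm\sqrt{1-\sigma^2},-\sigma)$ of $I$ satisfies $\langle\nu,\theta\rangle\ge-\sigma$. For this endpoint, $\langle\nu,\rho(\theta)\theta\rangle\ge-R\sigma\ge c$.

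If $\nu\in I$ and $c\le1$, then $\rho(\nu)\nu\in K$.

If $\nu\in I$ and $c>1$, then $K(\nu,1)$ is forceable and disjoint from $O$. So $M\cap K(\nu,1)$ is a connected subset of $N$ containing $\rho(\nu)\nu$. It therefore lies in $M'$, and it contains the nonempty set $M\cap K$.

*Step* 3: *the sections of $M'$ are connected.* With $K$ as above, put $D=\mathbb R^2\setminus K$. Since $M$ is uncuttable, $D\setminus M$ is connected by (T4). We have
$$D\setminus N=(D\setminus M)\cup(D\cap O).$$
We check that the convex set $D\cap O$, if nonempty, meets $D\setminus M$. This is clear if $D$ meets the open unit disc. Otherwise $c\le-1$, and $D\cap O\ne\emptyset$ implies $-\nu\notin I$. Separating $-\nu$ from $\Sigma$ gives a vector $e$ with $\langle\nu,e\rangle<0$ and $\langle\theta,e\rangle\le0$ for all $\theta\in I$. The ray $\mathbb R_+e$ lies in $O$, and its distant points lie in $D\setminus M$.

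It follows that $D\setminus N$ is connected. By (T4), $\check H^1(N,N\cap K)=0$. Lemma 3.1 now shows that $M'\cap K$ is connected.

*Step* 4: *conclusion.* By Lemma 4.1(a), $\widehat{M'}$ is admissible. The set $\mathbb R^2\setminus N=(\mathbb R^2\setminus M)\cup O$ is connected and unbounded, so $\widehat{M'}\subset N$. This contradicts the minimality of $M$. ∎

*Proof of Proposition* 4.2. The nearest points to $0$ lie in $S^1\setminus J$. By Lemma 4.4, this is a closed arc shorter than a half-circle. Hence every $\nu\in\partial d(0)$ is nonzero and satisfies $-\nu/\|\nu\|\notin J$. Lemma 4.3(b) gives $h(\nu)\le-\|\nu\|$, which is (4.1) in the normalized coordinates. ∎

**4.3. From the distance to a potential.**

**Proposition 4.5.** *A minimal admissible set $M$ contains the global attractor of a strategy that is smooth outside $M$. Every neighborhood of $M$ contains the global attractor of a strategy that is smooth on $\mathbb R^2$.*

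*Proof.* We first construct a smooth function $W$ on $\Omega=\mathbb R^2\setminus M$ such that
$$|W-d|\le d/2,\qquad h(\nabla W(x))<\langle\nabla W(x),x\rangle.\tag{4.3}$$

The map $\partial d$ is upper semicontinuous with compact convex values, and it contains $\nabla d$ wherever this gradient exists. By Proposition 4.2, each compact set $Z\subset\Omega$ therefore admits a number $\varepsilon(Z)>0$, smaller than its distance to $M$, with the following property. If $x\in Z$ and $\nu$ is within $\varepsilon(Z)$ of
$$\overline{\operatorname{co}}\bigcup_{\|x'-x\|\le\varepsilon(Z)}\partial d(x'),\tag{4.4}$$
then $h(\nu)<\langle\nu,x\rangle$.

Take a locally finite smooth partition of unity $(\varphi_i)_{i\ge1}$ on $\Omega$ with compact supports $Z_i$. Let $\varepsilon_i$ be the least of the numbers $\varepsilon(Z_j)$ with $Z_j\cap Z_i\ne\emptyset$. Let $d_i$ be a mollification of $d$ at a scale $\eta_i>0$ satisfying
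$$\eta_i\le\varepsilon_i,\qquad\eta_i\le\tfrac12\min_{Z_i}d,\qquad\eta_i\|\nabla\varphi_i\|_\infty\le2^{-i}\varepsilon_i.$$
Set $W=\sum_i\varphi_id_i$. Then $|W-d|\le d/2$, and
$$\nabla W=\sum_i\varphi_i\nabla d_i+\sum_i(d_i-d)\nabla\varphi_i.$$
At a point of $Z_j$, the first sum belongs to (4.4) with $Z=Z_j$, and the second has norm at most $\varepsilon(Z_j)$. This proves (4.3).

By (4.3), for each $x\in\Omega$ there is $p\in\Delta(A)$ with
$$\langle\nabla W(x),H(p,b)-x\rangle<0\qquad\text{for all }b\in B.$$
This condition is open in $x$ and convex in $p$. Another partition of unity gives a smooth selection $\psi$ on $\Omega$. Extend $\psi$ arbitrarily to $M$, and extend $W$ by zero.

On $\Omega$ we have $F(x)=H(\psi(x),\Delta(B))-x$. The function $W$ is continuous and proper. It decreases along solutions at a rate bounded away from zero on each set $\{\varepsilon\le W\le1/\varepsilon\}$. Consequently $M$ attracts every bounded set uniformly. By [3, Proposition 3.10], the $\omega$-limit set of any large ball is an attractor contained in $M$. It is the largest invariant subset of $M$, so it does not depend on the ball and is global.

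Finally, fix $p_0\in\Delta(A)$ and $\varepsilon>0$. Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to $0$ near $M$, and equal to $1$ on $\{W\ge\varepsilon/2\}$. The strategy $\chi\psi+(1-\chi)p_0$ is smooth. The same argument places its global attractor in $\{W\le\varepsilon\}\subset\{d\le2\varepsilon\}$. ∎

**4.4. Proof of Theorem 1.3.** Clearly (ii) implies (i). Theorem 1.2(a) gives (i)⇒(iii), and Lemma 4.1(c) gives (iii)⇒(iv). By Lemma 4.1(b) and Proposition 4.5, (iv) implies (ii) and (v). A smooth strategy is regular and approaches its global attractor, so (v) implies (vi) and (vii).

Now suppose that $\mathbb R^2\setminus\Lambda$ is connected and that (vi) or (vii) holds. By Theorem 1.2, for each $j$ there is an uncuttable set whose projection lies within $1/j$ of $\Lambda$. Let $M_j$ be the projection of one of its components. By Lemma 3.1, $M_j$ has nonempty connected sections. Passing to a subsequence, we may assume that $M_j$ converges in the Hausdorff metric to a compact set $M\subset\Lambda$.

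Fix a forceable $K(\nu,c)$ and $\delta>0$. Along a further subsequence, $M_j\cap K(\nu,c-\delta)$ converges to a nonempty continuum $Z_\delta$, and
$$M\cap\{\langle\nu,\cdot\rangle>c-\delta\}\subset Z_\delta\subset M\cap K(\nu,c-\delta).$$
The continua $Z_{1/i}$ thus decrease to $M\cap K(\nu,c)$, which is therefore nonempty and connected. By Lemma 4.1(a), $\widehat M$ is admissible. It lies in $\Lambda$ because $\mathbb R^2\setminus\Lambda$ is connected. This is (iv). ∎

## 5. Concluding remarks.

Proposition 2.1 shows that the gap between Blackwell's condition and the one used in [3] cannot be closed by changing the strategy, by passing to a subset of the target, or by adding state variables with vanishing steps. For planar targets without holes, Theorem 1.3 locates the gap exactly: the attractor method reaches the targets that smooth strategies can approach with arbitrary precision.

Two questions are not settled here. The first is whether, for $m\ge3$, every uncuttable set contains an attractor of some strategy. Corollary 3.4 proves this for sets of positive reach, but the cutting argument of Lemma 4.4 is planar. The second is whether the assumption on $\mathbb R^2\setminus\Lambda$ can be removed from the last part of Theorem 1.3.
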